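\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{The optimal trade-off for maximizing the difference of a $k$-submodular function and a modular function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider selecting elements and distributing them among $k$ groups so as to maximize $g-c$, where $g$ is monotone and $k$-submodular and $c$ is a sum of non-negative element costs. Lai and Choi obtained the lower bound $(1-\ee^{-1})g(\mathbf{OPT})-c(\mathbf{OPT})$ under a cardinality constraint, assuming that the group of each element is prescribed. We remove this assumption and determine all attainable pairs of coefficients. Under any matroid constraint, one randomized polynomial-time algorithm achieves
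\[
\min\Big\{1-\ee^{-\beta},\ \tfrac{k}{2k-1}\big(1-(1-\beta)^{2-1/k}\big)\Big\}\,g(\bO)-\beta\,c(\bO)
\]
simultaneously for all feasible $\bO$ and all $\beta\in[0,1]$, with no error term. For every $k\ge2$ and every $\beta$, a larger coefficient requires exponentially many queries, already under a cardinality constraint. When costs may depend on the group, we achieve the coefficient $\beta-\beta^2/2$, the best one valid for all $k$. We close with an application to the entropy rate of multivariate Markov chains.
\end{abstract}

\section{Introduction}

Let $U$ be a finite set, each element of which may be left out or placed in one of $k$ groups. A choice of groups $\bS=(S_1,\ldots,S_k)$ earns a monotone $k$-submodular reward $g(\bS)\geq 0$ and pays a modular cost $c(\bS)\ge0$. Given $V_1,\ldots,V_k\subseteq U$ and $m\in\mathbb N$, the task is to maximize $g(\bS)-c(\bS)$ subject to $S_j\subseteq V_j$ and $\sum_j|S_j|\le m$. Section~\ref{sec:prelim} contains the definitions. Lai and Choi met this problem in coordinate selection for multivariate Markov chains. Their main algorithmic result \cite[Theorem 2.13]{LC} states that, if the sets $V_j$ are \emph{pairwise disjoint}, a distorted greedy algorithm finds $\bS$ with
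\begin{equation}\label{eq:LC}
g(\bS)-c(\bS)\ge(1-\ee^{-1})\,g(\mathbf{OPT})-c(\mathbf{OPT}).
\end{equation}

Disjointness fixes the group of every element before the algorithm starts. Does \eqref{eq:LC} survive when the algorithm must also choose the groups? Can it be replaced by a bound that stays informative when costs are large and its right hand side is negative? More generally, for which pairs $(\alpha,\beta)$ can an efficient algorithm guarantee
\begin{equation}\label{eq:ab}
\E[g(\bS)-c(\bS)]\ge\alpha\,g(\bO)-\beta\,c(\bO)\qquad\text{for every feasible }\bO\,?
\end{equation}

For ordinary submodular functions the answer is known. The pair $(1-\ee^{-1},1)$ goes back to \cite{SVW,Fel,HFWK}, and Bodek and Feldman \cite{BF} identified $\alpha=1-\ee^{-\beta}$ as the optimal curve for the unconstrained problem. For $k\ge2$ freely chosen groups, the results we know of concern $c=0$. Without a constraint, the ratio $k/(2k-1)$ of Iwata, Tanigawa and Yoshida \cite{ITY} was recently proved optimal by Chen \cite{Chen}. Under a cardinality or matroid constraint, the greedy algorithm gives $1/2$ \cite{OY,Sak}. Quinn and Aggarwal \cite[Theorem 6.4]{QA} obtain $1/(2-\zeta/k)$, where $\zeta$ is a density of the matroid, equal to $m/|U|$ for a cardinality constraint.

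Our answer is expressed through the curves
\begin{equation}\label{eq:curve}
\alpha_r(\beta):=\min\{1-\ee^{-\beta},\ \psi_r(\beta)\},\qquad
\psi_r(\beta):=\frac{1-(1-\beta)^{2-1/r}}{2-1/r},\qquad \beta\in[0,1],
\end{equation}
where $r$ bounds the number of sets $V_j$ that contain any one element. Free choice of groups corresponds to $r=k$. We prove the following.

\begin{itemize}
\item \textbf{An algorithm that chooses the groups.} Suppose that the cost of an element does not depend on its group, as in \cite{LC}. Under any matroid constraint, one algorithm attains $(\alpha_r(\beta),\beta)$ for all $\beta$ at once (Theorem~\ref{thm:main}). Since $\alpha_2(\beta)=1-\ee^{-\beta}$, the bound \eqref{eq:LC} remains true when every element may choose between two groups.

\item \textbf{Optimality of the whole curve.} No pair above the curve is attainable with subexponentially many queries (Theorem~\ref{thm:hard}). For $r\ge3$ the curve has two regimes: choosing the groups causes no loss up to a threshold $\beta_r\in(0,1)$, and a strict loss beyond it.

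\item \textbf{Costs that depend on the group.} For arbitrary non-negative modular costs we attain $\alpha_\infty(\beta)=\beta-\beta^2/2$, which is optimal among bounds that hold for all $k$. This gives a positive guarantee whenever the optimal value is positive (Corollary~\ref{cor:orthant}).
\end{itemize}

\paragraph{Relation to \cite{LC}.} For disjoint $V_j$, a feasible tuple is determined by its union, so \eqref{eq:LC} is the theorem of \cite{HFWK} for a submodular set function. This reduction is unavailable once the $V_j$ overlap. Theorem~\ref{thm:main} contains the inequality \eqref{eq:LC} as a special case, but our algorithm is randomized and much slower than distorted greedy.

\paragraph{Relation to \cite{Agg} and \cite{Chen}.} We bound the shortfall from \eqref{eq:ab} by a linear function of $\bO$ and then apply online gradient ascent \cite{Zin}. This is the linearization method of Pedramfar and Aggarwal \cite{PA}. It was applied to $k$-submodular functions in \cite{Agg,QA}, and in \cite{Agg} the fractional solution is also computed from the current state one element at a time. Our comparison with $\bO$ starts from the hybrid argument of \cite{WZ,ITY}, in the continuous form of \cite{WZh}. We add a family of curved paths, along which this comparison is averaged, and a sharp bound on the cost of those paths (Lemmas~\ref{lem:ends} and~\ref{lem:path}). The optimality proof uses Chen's hard function \cite{Chen} together with a uniform cost, in the spirit of \cite{BF}.

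Section~\ref{sec:prelim} collects definitions and known tools. Section~\ref{sec:alg} gives the algorithm and its lower bound, and Section~\ref{sec:hard} proves optimality. Section~\ref{sec:app} treats orthant submodular functions and the entropy rate.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assignments and $k$-submodular functions}

Write $\llbracket k\rrbracket=\{1,\ldots,k\}$ and $n=|U|$. Let $V_1,\ldots,V_k\subseteq U$ be arbitrary, and put $E=\{(e,j):e\in V_j\}$ and $N=|E|\le nk$. An \textbf{assignment} is a tuple $\bS=(S_1,\ldots,S_k)$ of pairwise disjoint sets with $S_j\subseteq V_j$. We identify it with the set of pairs $\{(e,j):e\in S_j\}$, call $j$ the \textbf{label} of $e$, and write $\preceq$ for inclusion. Its support is $\supp(\bS)=\bigcup_jS_j$, and $\bS-e$ denotes $\bS$ with $e$ removed.

For a function $g$ on assignments and $(e,j)\in E$ with $e\notin\supp(\bS)$, let
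\[
\Delta_{e,j}g(\bS):=g(\bS\cup\{(e,j)\})-g(\bS).
\]
We call $g$ \textbf{monotone} if these marginals are non-negative. We call it \textbf{orthant submodular} if $\Delta_{e,j}g(\bS)\ge\Delta_{e,j}g(\mathbf T)$ whenever $\bS\preceq\mathbf T$ and $e\notin\supp(\mathbf T)$. When all $V_j=U$, a monotone function is $k$-submodular exactly when it is orthant submodular \cite[Theorem 7]{WZ}. We use only these two properties.

An \textbf{instance} consists of a monotone orthant submodular $g$ with $g(\emptyset)\ge0$, a cost $c(\bS)=\sum_{(e,j)\in\bS}c_{e,j}$ with $c\in\mathbb R_+^E$, and a matroid $\mathcal M$ on $U$ of rank $m$. Loops of $\mathcal M$ are always discarded. We access $g$ through a value oracle on assignments and $\mathcal M$ through an independence oracle. An assignment is \textbf{feasible} if its support is independent.

For an integer $r\ge2$, an instance has \textbf{order} $r$ if $c_{e,j}$ does not depend on $j$ and every element lies in at most $r$ of the sets $V_j$. By convention, every instance has order $\infty$. In particular, the instances of \cite{LC} have order $2$. Throughout,
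\[
\theta:=1-1/r\in[1/2,1].
\]

\subsection{The multilinear extension and rounding}

For $x\in\mathbb R_+^E$ write $|x_e|=\sum_jx_{e,j}$, and let $\mathcal C=\{x\in\mathbb R^E_+:|x_e|\le1\text{ for all }e\}$. For $x\in\mathcal C$, the random assignment $\bR(x)$ gives $e$ the label $j$ with probability $x_{e,j}$, independently over $e$. The \textbf{multilinear extension} \cite{WZh} is the polynomial $G(x)=\E\,g(\bR(x))$. It is affine in each block $x_e$, and $\partial_{e,j}G(x)=\E\,\Delta_{e,j}g(\bR(x)-e)$. If $x\le x'$, we can couple the random assignments so that $\bR(x)\preceq\bR(x')$. Hence
\begin{equation}\label{eq:DR}
0\le\nabla G(x')\le\nabla G(x)\qquad\text{for }x\le x'\text{ in }\mathcal C.
\end{equation}

Let $P(\mathcal M)$ be the convex hull of the indicator vectors of independent sets, and put
\[
\mathcal K:=\{x\in\mathbb R_+^E:(|x_e|)_{e\in U}\in P(\mathcal M)\}.
\]
This is the polytope of the matroid on $E$ in which the pairs $(e,j)$ are parallel copies of $e$. The Euclidean projection $\mathrm{proj}_{\mathcal K}$ can therefore be computed in polynomial time \cite{Gro}.

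\begin{theorem}[Rounding in a matroid polytope \cite{CCPV,CVZ}]\label{thm:round}
Given $p\in P(\mathcal M)$, one can sample in polynomial time an independent set $I$ such that $\mathbb P(e\in I)=p_e$ for all $e$, and $\E\,h(I)\ge\E\,h(R)$ for every submodular $h:2^U\to\mathbb R$. Here $R$ contains each $e$ independently with probability $p_e$.
\end{theorem}

We \textbf{round} $x\in\mathcal K$ in the usual way (see \cite{Agg}). Draw labels independently with probabilities $x_{e,j}/|x_e|$, ignoring elements with $|x_e|=0$. Independently, apply Theorem~\ref{thm:round} to $(|x_e|)_e$ and keep the elements of $I$. Once the labels are fixed, $g$ is a submodular function of the support. Thus the resulting feasible assignment $\bS$ satisfies
\begin{equation}\label{eq:round}
\E[g(\bS)-c(\bS)]\ge G(x)-\langle c,x\rangle .
\end{equation}

\subsection{Properties of the curve $\alpha_r(\beta)$}

\begin{lemma}\label{lem:shape}
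The function $\alpha_r$ is non-decreasing and $1$-Lipschitz, and
\[
\beta-\beta^2/2=\alpha_\infty(\beta)\le\alpha_r(\beta)\le\beta-\beta^2/3\le 2/3 .
\]
Moreover, $\alpha_2(\beta)=1-\ee^{-\beta}$. For $3\le r<\infty$ there is $\beta_r\in(0,1)$ such that $\alpha_r(\beta)=1-\ee^{-\beta}$ on $[0,\beta_r]$ and $\alpha_r(\beta)=\psi_r(\beta)<1-\ee^{-\beta}$ on $(\beta_r,1]$.
\end{lemma}

\begin{proof}
Both $\ee^{-\beta}$ and $\psi_r'(\beta)=(1-\beta)^\theta$ lie in $[1-\beta,1]$, and $1-\ee^{-\beta}\le\beta-\beta^2/2+\beta^3/6$. This gives the first sentence.

For finite $r$, the derivative of $\psi_r(\beta)-(1-\ee^{-\beta})$ has the sign of $\theta\ln(1-\beta)+\beta$. The latter function is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at $1$. So the difference first increases from $0$ and then decreases. Its final value $r/(2r-1)-(1-\ee^{-1})$ is positive for $r=2$ and negative for $r\ge3$.
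\end{proof}

For example, $\beta_3\approx0.86$ and $\beta_4\approx0.68$.

\section{Maximization of the difference $g(\bS)-c(\bS)$}\label{sec:alg}

Fix an instance of order $r$ and $\beta\in[0,1)$, and let $\alpha=\alpha_r(\beta)$. From $\alpha\le\psi_r(\beta)$ we get
\begin{equation}\label{eq:room}
1-(1+\theta)\alpha\ge(1-\beta)^{1+\theta}>0 .
\end{equation}

To each $v\in\mathcal K$ we attach a \textbf{path} $x:[0,\alpha]\to\mathcal C$. With $u=u(t):=\alpha-t$, define
\[
a_{e,j}(t):=\begin{cases}\dfrac{v_{e,j}}{1-u+u\,v_{e,j}},& r<\infty,\\[3mm]
\dfrac{v_{e,j}}{1-u},&r=\infty,\end{cases}
\qquad A_e:=\sum_ja_{e,j},\qquad
X_e(t):=1-\exp\Big(-\int_0^t\frac{A_e}{1-uA_e}\Big).
\]
The path and its \textbf{weights} are
\begin{equation}\label{eq:path}
x_{e,j}(t):=\int_0^ta_{e,j}\,\frac{1-X_e}{1-uA_e},\qquad
w_{e,j}:=1-|x_e|+u\,\big(|\dot x_e|-\dot x_{e,j}\big).
\end{equation}
These formulas do not involve $g$. Lemma~\ref{lem:path} shows that they are well defined and that each $w_{e,j}$ is a sub-probability density on $[0,\alpha]$.

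Algorithm~\ref{alg:inner} treats one value of $\beta$, up to an additive error. Algorithm~\ref{alg:outer} tries a grid of values and removes the error by guessing one pair, a device used for $c=0$ in \cite{CCPV,FW}.

\begin{algorithm}[h]
\caption{\textbf{Projected ascent along curved paths}}\label{alg:inner}
\begin{algorithmic}[1]
\Require instance of order $r$; $\beta\in[0,1)$; $\epsilon\in(0,1)$; $M>0$ with $\Delta_{e,j}g(\emptyset)\le M$ and $c_{e,j}\le M$ on $E$
\State If $E=\emptyset$, output $\emptyset$. Otherwise set $T\gets\lceil mN/\epsilon^2\rceil$, $\eta\gets\epsilon/(NM)$, $v^1\gets0$
\For{$i=1$ to $T$}
\State Let $x^i,w^i$ be the path and weights of $v^i$
\For{$(e,j)\in E$}
\State With probability $1-\int_0^\alpha w^i_{e,j}$, set $\hat q^i_{e,j}\gets0$
\State Otherwise draw $t$ with density proportional to $w^i_{e,j}$ and set $\hat q^i_{e,j}\gets\Delta_{e,j}g(\bR(x^i(t))-e)$
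\EndFor
\State $v^{i+1}\gets\mathrm{proj}_{\mathcal K}\big(v^i+\eta(\hat q^i-\beta c)\big)$
\EndFor
\State \textbf{Output:} the rounding of $x^i(\alpha)$, for $i$ uniform in $\llbracket T\rrbracket$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textbf{Maximizing $g-c$ for all $\beta$ simultaneously}}\label{alg:outer}
\begin{algorithmic}[1]
\Require instance of order $r$ with $E\ne\emptyset$; $\delta\in(0,1)$
\State Set $\epsilon\gets1/(12m^2)$ and $M_{e,j}\gets\max\{\Delta_{e,j}g(\emptyset),c_{e,j}\}$, and record the candidate $\emptyset$
\For{each positive value $M$ among the $M_{e,j}$, each $\bB=\{(e^*,j^*)\}\subseteq E$, each $\beta'\in\{0,\epsilon,\ldots,1-\epsilon\}$}
\State Form the instance $\big(g(\cdot\cup\bB)-g(\bB),\,c,\,\mathcal M/e^*\big)$ on the pairs with $e\ne e^*$ and $M_{e,j}\le M$
\State Run Algorithm~\ref{alg:inner} on it with $(\beta',\epsilon,M)$, independently $\lceil(m/\epsilon)\ln(1/\delta)\rceil$ times
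\State For each output $\bS'$, record the candidate $\bS'\cup\bB$
\EndFor
\State \textbf{Output:} a candidate with the largest value of $g-c$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Lower bound for Algorithm~\ref{alg:outer}]\label{thm:main}
Let $r\in\{2,3,\ldots\}\cup\{\infty\}$. On an instance of order $r$, Algorithm~\ref{alg:outer} uses a number of oracle calls and arithmetic operations polynomial in $n$, $k$ and $\ln(1/\delta)$. Its output $\bS$ is feasible, and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
g(\bS)-c(\bS)\ge\alpha_r(\beta)\,g(\bO)-\beta\,c(\bO)\qquad\text{for all feasible }\bO\text{ and all }\beta\in[0,1].
\end{equation}
The same lower bound holds for $\E[g(\bS)-c(\bS)]$.
\end{theorem}

As an example, consider placing sensors of $k$ types \cite{OY}, with an installation cost at each location. The bound \eqref{eq:LC} compares only with placements that use a prescribed type at each location. Theorem~\ref{thm:main} compares with all placements. At $\beta=1$ its coefficient is $1-\ee^{-1}$ for two types and $k/(2k-1)$ for $k\ge3$.

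We prepare the proof with four lemmas. The first explains the two terms in \eqref{eq:curve}: in bounding the cost of a path, it is enough to check the extreme masses $|v_e|\to0$ and $|v_e|=1$.

\begin{lemma}\label{lem:ends}
For every $p\in[0,1]$,
\[
D(p):=\int_0^\beta\frac{dz}{1-pz}-\int_0^\alpha\frac{du}{1-u-\theta pu}\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Since $\alpha\le1-\ee^{-\beta}$, we have $D(0)=\beta+\ln(1-\alpha)\ge0$. By \eqref{eq:room},
\[
D(1)=-\ln(1-\beta)+\frac{\ln(1-(1+\theta)\alpha)}{1+\theta}\ge0 .
\]

Let $0<p<1$, and substitute $z=\theta u/(1-u)$ in the second integral. Then $1-u-\theta pu=(1-u)(1-pz)$ and $du/(1-u)=dz/(\theta+z)$. The new upper limit is $\gamma=\theta\alpha/(1-\alpha)$, which is less than $1$ by \eqref{eq:room}. The substitution is also valid at $p=0$ and $p=1$, and gives
\[
D(p)=\int_0^1\frac{\sigma(z)}{1-pz}\,dz,\qquad
\sigma(z):=\mathbf 1_{\{z\le\beta\}}-\frac{\mathbf 1_{\{z\le\gamma\}}}{\theta+z}.
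\]
Put $z_1=\min\{1-\theta,\gamma,\beta\}$ and $z_2=\beta$. Then $\sigma\ge0$ on $(z_1,z_2)$, and $\sigma\le0$ outside $[z_1,z_2]$.

In the variable $\omega=1/(1-z)$ we have
\[
\frac1{1-pz}=\chi(\omega):=\frac{\omega}{p+(1-p)\omega}.
\]
The function $\chi$ is increasing and concave on $[0,\infty)$, with $\chi(0)=0$. Let $\lambda_0+\lambda_1\omega$ be the line meeting its graph at the two points $\omega_i=1/(1-z_i)$, or the tangent there if $z_1=z_2$. This line lies below $\chi$ on $[\omega_1,\omega_2]$ and above $\chi$ elsewhere. Evaluating at $0$ gives $\lambda_0\ge0$, and monotonicity gives $\lambda_1\ge0$. Comparing signs,
\[
\sigma(z)\Big(\frac1{1-pz}-\lambda_0-\frac{\lambda_1}{1-z}\Big)\ge0\qquad\text{for }0\le z<1 .
\]
Integration yields $D(p)\ge\lambda_0D(0)+\lambda_1D(1)\ge0$.
\end{proof}

The second lemma records the properties for which the path was designed.

\begin{lemma}\label{lem:path}
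For $v\in\mathcal K$, the path \eqref{eq:path} is smooth and non-decreasing, starts at $0$, and stays in $\mathcal C$. Moreover:
\begin{enumerate}
\item[(i)] $w_{e,j}\ge0$ and $\int_0^\alpha w_{e,j}\le\alpha$;
\item[(ii)] $(1-u)\,\dot x_{e,j}\ge v_{e,j}\,w_{e,j}$;
\item[(iii)] $x(\alpha)\in\mathcal K$ and $\langle c,x(\alpha)\rangle\le\beta\langle c,v\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $e$, drop it from the notation, and let $p=|v_e|\le1$. For finite $r$, apply Jensen's inequality to the concave function $z\mapsto z/(1-u+uz)$, after padding $v_e$ with zeros to length $r$. This gives $A\le p/(1-u+up/r)$. For $r=\infty$ the same relation holds with equality. Therefore
\begin{equation}\label{eq:hazard}
1-uA\ge\frac{1-u-\theta pu}{1-u+up/r}\ge1-(1+\theta)\alpha>0,
\qquad
\frac A{1-uA}\le\frac p{1-u-\theta pu}.
\end{equation}
So the path is smooth and non-decreasing. Summing \eqref{eq:path} over $j$ gives $|\dot x|=A(1-X)/(1-uA)=\dot X$. Hence $|x|=X<1$, and
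\[
1-X+u\dot X=\frac{1-X}{1-uA},\qquad\text{so that}\qquad \dot x_j=a_j\,(1-X+u\dot X).
\]

For (i), note that $0\le w_j\le1-X+u\dot X$. Integration by parts gives $\int_0^\alpha u\dot X=\int_0^\alpha X$, so this upper bound integrates to $\alpha$.

For (ii) with finite $r$, we have $(1-u+uv_j)\dot x_j=v_j(1-X+u\dot X)$, which rearranges to $(1-u)\dot x_j=v_jw_j$. With $r=\infty$, we have $(1-u)\dot x_j=v_j(1-X+u\dot X)\ge v_jw_j$.

For (iii), \eqref{eq:hazard} and Lemma~\ref{lem:ends} give
\[
-\ln(1-X(\alpha))\le\int_0^\alpha\frac{p\,du}{1-u-\theta pu}\le\int_0^\beta\frac{p\,dz}{1-pz}=-\ln(1-\beta p).
\]
Thus $|x_e(\alpha)|\le\beta|v_e|$ for every $e$. As $P(\mathcal M)$ is down-closed, $x(\alpha)\in\mathcal K$. For finite $r$, the cost bound follows because $c_{e,j}$ does not depend on $j$. For $r=\infty$, the block $x_e(\alpha)$ is a multiple of $v_e$, so $x(\alpha)\le\beta v$ coordinatewise, and the cost bound follows again.
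\end{proof}

Next we bound the shortfall of the endpoint $x(\alpha)$ by a linear function of the comparator.

\begin{lemma}\label{lem:linear}
Let $v\in\mathcal K$ have path $x$ and weights $w$, and put $q_{e,j}:=\int_0^\alpha w_{e,j}(t)\,\partial_{e,j}G(x(t))\,dt$. For every assignment $\bO$, with indicator vector $o\in\{0,1\}^E$,
\[
\alpha g(\bO)-\beta c(\bO)-\big(G(x(\alpha))-\langle c,x(\alpha)\rangle\big)\le\langle q-\beta c,\ o-v\rangle .
\]
\end{lemma}

\begin{proof}
Write $y(t)=\nabla G(x(t))$, and define the hybrid path
\[
z_{e,j}(t):=x_{e,j}(t)+(1-|x_e(t)|)\,o_{e,j}.
\]
Then $z(t)\in\mathcal C$, $z(t)\ge x(t)$ and $z(0)=o$. Considering $o_{e,j}=0$ and $o_{e,j}=1$ separately shows that $\dot z_{e,j}\ge-o_{e,j}(|\dot x_e|-\dot x_{e,j})$. The right hand side is non-positive, and $0\le\nabla G(z)\le y$ by \eqref{eq:DR}. Hence
\[
g(\bO)-G(z(t))=-\int_0^t\langle\nabla G(z),\dot z\rangle\le\int_0^t\sum_{e,j}o_{e,j}\,(|\dot x_e|-\dot x_{e,j})\,y_{e,j}.
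\]
Applying \eqref{eq:DR} on the segment from $x(t)$ to $z(t)$, we also have
\[
G(z(t))\le G(x(t))+\sum_{e,j}o_{e,j}\,(1-|x_e(t)|)\,y_{e,j}(t),
\qquad\text{where }G(x(t))=g(\emptyset)+\int_0^t\langle y,\dot x\rangle .
\]
Add the two inequalities and integrate over $t\in[0,\alpha]$. Since $\int_0^\alpha\big(\int_0^th\big)\,dt=\int_0^\alpha uh$ for continuous $h$, the result is
\[
\alpha g(\bO)\le\alpha g(\emptyset)+\int_0^\alpha u\,\langle y,\dot x\rangle+\langle q,o\rangle .
\]
On the other hand, Lemma~\ref{lem:path}(ii) and $y\ge0$ give
\[
G(x(\alpha))=g(\emptyset)+\int_0^\alpha\langle y,\dot x\rangle\ge g(\emptyset)+\int_0^\alpha u\,\langle y,\dot x\rangle+\langle q,v\rangle .
\]
As $\alpha\le1$ and $g(\emptyset)\ge0$, subtraction yields $\alpha g(\bO)-G(x(\alpha))\le\langle q,o-v\rangle$. It remains to add $\langle c,x(\alpha)\rangle-\beta c(\bO)\le-\beta\langle c,o-v\rangle$, which is Lemma~\ref{lem:path}(iii).
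\end{proof}

The regret calculation of \cite{Zin} makes the linear term small on average.

\begin{lemma}\label{lem:inner}
For every feasible $\bO$, the output $\bS$ of Algorithm~\ref{alg:inner} satisfies
\[
\E[g(\bS)-c(\bS)]\ge\alpha_r(\beta)g(\bO)-\beta c(\bO)-\epsilon M .
\]
\end{lemma}

\begin{proof}
The case $E=\emptyset$ is trivial. Otherwise let $\xi^i=\hat q^i-\beta c$, whose entries lie in $[-M,M]$. Since $o\in\mathcal K$, projection does not increase the distance to $o$, and so
\[
\|v^{i+1}-o\|^2\le\|v^i-o\|^2-2\eta\langle\xi^i,o-v^i\rangle+\eta^2NM^2 .
\]
Summing over $i$ and using $\|v^1-o\|^2\le m$, we get
\[
\frac1T\sum_{i=1}^T\langle\xi^i,o-v^i\rangle\le\frac m{2\eta T}+\frac{\eta NM^2}2\le\epsilon M .
\]
Conditionally on $v^i$, the mean of $\hat q^i$ is the vector $q$ of Lemma~\ref{lem:linear} for $v=v^i$. Take expectations, and apply Lemma~\ref{lem:linear} and \eqref{eq:round}.
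\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All candidates are feasible. Subtracting $g(\emptyset)$ from $g$ does not change the algorithm, and it lowers the left side of \eqref{eq:main} at least as much as the right side. So assume $g(\emptyset)=0$.

Choose $(\bO,\beta)$ to maximize the right side of \eqref{eq:main}, and call the maximum $\Lambda$. Write $\Gamma=g(\bO)$ and $C=c(\bO)$. If $\Lambda\le0$, the empty candidate suffices. Otherwise $\alpha_r(\beta)\le\beta$ forces $C<\Gamma$, and we put $\rho=1-C/\Gamma\in(0,1]$.

Orthant submodularity gives $\Gamma\le\sum_{(e,j)\in\bO}\Delta_{e,j}g(\emptyset)$. Since $\bO$ has at most $m$ pairs, some singleton $\bB\preceq\bO$ satisfies
\begin{equation}\label{eq:seed}
g(\bB)-c(\bB)\ge\rho\,\Gamma/m .
\end{equation}
Let $M=\max_{(e,j)\in\bO}M_{e,j}$. Monotonicity and $C<\Gamma$ show that $M\le\Gamma$, and \eqref{eq:seed} shows that $M>0$.

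Suppose first that $\rho\le1/m$. By Lemma~\ref{lem:shape},
\[
\Lambda\le\Gamma\,(\beta\rho-\beta^2/3)\le\tfrac34\rho^2\,\Gamma\le\rho\,\Gamma/m .
\]
The runs with $\beta'=0$ record $\bB$ itself as a candidate, so \eqref{eq:main} holds surely.

Now suppose that $\rho>1/m$. Take a grid value $\beta'$ with $\beta-\epsilon\le\beta'\le\beta$, and let $\alpha'=\alpha_r(\beta')$. Lemma~\ref{lem:shape} gives $\alpha'\ge\alpha_r(\beta)-\epsilon$ and $\alpha'\le\min\{\beta',2/3\}$. Let $Z$ be the value of $g-c$ at one candidate produced with $(M,\bB,\beta')$. The assignment $\bO\setminus\bB$ is feasible in the corresponding instance, which again has order $r$. By Lemma~\ref{lem:inner} and \eqref{eq:seed},
\begin{align*}
\E Z&\ge g(\bB)-c(\bB)+\alpha'\big(\Gamma-g(\bB)\big)-\beta'\big(C-c(\bB)\big)-\epsilon\Gamma\\
&\ge\alpha'\Gamma-\beta'C+(1-\alpha')\big(g(\bB)-c(\bB)\big)-\epsilon\Gamma\\
&\ge\Lambda+\frac{\Gamma}{3m^2}-2\epsilon\Gamma\ =\ \Lambda+2\epsilon\Gamma .
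\end{align*}
We reserve $\epsilon\Gamma$ for numerical error and use only $\E Z\ge\Lambda+\epsilon\Gamma$. This proves the bound in expectation. Also $Z\le mM\le m\Gamma$, so $\E Z\le\Lambda+m\Gamma\,\mathbb P(Z\ge\Lambda)$, and hence $\mathbb P(Z\ge\Lambda)\ge\epsilon/m$. The probability that all repetitions fail is therefore at most $\delta$.

Finally, Algorithm~\ref{alg:outer} makes $O(N^2m^5\ln(2/\delta))$ calls to Algorithm~\ref{alg:inner}. Each call has $O(Nm^5)$ iterations, with at most $2N$ value queries and one projection per iteration. By \eqref{eq:room}, \eqref{eq:hazard} and $\beta'\le1-\epsilon$, all denominators in the definition of the paths are at least $\epsilon^2$. Thus the integrands and their derivatives are polynomially bounded, and Riemann sums compute $x^i$ and $w^i$ to any inverse polynomial accuracy in polynomial time. We approximate $x^i$ from below, which preserves feasibility. The regret inequality holds for arbitrary $\xi^i\in[-M,M]^E$. The errors therefore enter only through the conditional means of $\hat q^i$ and the value of the point that is rounded. Both change by at most $M$ times a polynomial times the accuracy, so the total effect can be kept below $\epsilon M\le\epsilon\Gamma$.
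\end{proof}

\section{Optimality of the curve $\alpha_r(\beta)$}\label{sec:hard}

\begin{theorem}[Query lower bound]\label{thm:hard}
Fix an integer $r\ge2$, a number $\beta\ge0$, and $\alpha>\alpha_r(\min\{\beta,1\})$. Any randomized algorithm that guarantees \eqref{eq:ab} on all instances of order $r$ needs $\ee^{\Omega(n)}$ value queries in the worst case, for infinitely many $n$. This holds even if $k=r$, all $V_j=U$, the constraint is a cardinality constraint, and all elements have the same cost.
\end{theorem}

We use one family of random instances for each term of \eqref{eq:curve}. In both, the constraint is $|\supp(\bS)|\le m$.

\begin{itemize}
\item \textbf{Family I.} Let $L=r$, $n=m$, $\kappa\in(0,1)$ and $\phi=\psi_r$. Each element receives an independent uniform hidden label, and a pair is \emph{correct} if it uses that label. Put $\Omega=\{(a,b)\in\mathbb R_+^2:a+b\le1\}$.
\item \textbf{Family II.} Let $L\ge3$ be an integer, $n=Lm$, $\kappa=2/L$ and $\phi(s)=1-\ee^{-s}$. Split $U$ into $m$ blocks of size $L$, and independently choose a uniform hidden element in each block. A pair is \emph{correct} if its element is hidden, whatever its label. Put $\Omega=[0,1]\times\mathbb R_+$.
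\end{itemize}

Let $\vartheta=1-1/L$. For $(a,b)\in\Omega$ write $s=a+b$ and $t=b/\vartheta+\kappa$, and define
\[
F(a,b):=\begin{cases}\phi(s),&s\le t,\\ \phi(t)+(s-t)\,\phi'(t),&s>t.\end{cases}
\]
If $\bS$ has $ma$ correct pairs and $mb$ other pairs, set $g(\bS)=F(a,b)$. Up to normalization, Family I is the construction of \cite{Chen}. Family II recovers the bound of \cite[Theorem 1.1]{BF}. We verify both together for completeness.

\begin{lemma}\label{lem:kernel}
In both families, $g$ is monotone and orthant submodular, $g(\emptyset)=0$, and $g\le1$ on feasible assignments.
\end{lemma}

\begin{proof}
On $\{s<t\}$, both first derivatives of $F$ equal $\phi'(s)\ge0$, which is non-increasing in $s$. On $\{s>t\}$,
\begin{gather*}
F_a=\phi'(t),\qquad F_b=\phi'(t)+\frac{(s-t)\phi''(t)}\vartheta,\\
F_{aa}=0,\qquad F_{ab}=\frac{\phi''(t)}\vartheta\le0,\qquad
F_{bb}=\frac{(2\vartheta-1)\phi''(t)+(s-t)\phi'''(t)}{\vartheta^2}.
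\end{gather*}
In Family I, $\phi'(t)=(1-t)^\vartheta$ with $1/2\le\vartheta<1$. Hence $\phi'''\le0$ and $F_{bb}\le0$, while $F_b=(1-s)(1-t)^{\vartheta-1}$ lies in $[0,(1-s)^\vartheta]$. In Family II, $-\phi''=\phi'''=\phi'$ and $s-t\le a-\kappa\le2\vartheta-1\le\vartheta$. Again $F_{bb}\le0$ and $F_b\ge0$.

The first derivatives agree on $\{s=t\}$, and in Family I they tend to $0$ at the point $s=t=1$. So $\nabla F$ is continuous, non-negative and coordinatewise non-increasing on $\Omega$. Each marginal of $g$ is the integral of $F_a$ or $F_b$ over a segment of length $1/m$, which gives monotonicity and orthant submodularity. Finally, $F(0,0)=0$ and $\nabla F(0,0)=(1,1)$ imply $F\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\bar\beta=\min\{\beta,1\}$, and choose a family with $\phi(\bar\beta)=\alpha_r(\bar\beta)$. Fix $\kappa$ so small that $\alpha(1-\kappa)^2>\phi(\bar\beta)$. Give each element the cost $\lambda/m$, where $\lambda=\phi'(\beta)$ if $\beta<1$ and $\lambda=0$ otherwise. As $\phi$ is concave and increasing,
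\begin{equation}\label{eq:tangent}
\max_{0\le s\le1}\big(\phi(s)-\lambda s\big)=\phi(\bar\beta)-\lambda\beta\ge0 .
\end{equation}
An assignment $\bO$ consisting of $m$ correct pairs is feasible. It has $c(\bO)=\lambda$ and $g(\bO)=F(1,0)\ge(1-\kappa)\phi'(\kappa)\ge(1-\kappa)^2$.

For any fixed assignment, feasible or not, $s$ is deterministic and $ma$ is a sum of $m$ independent indicators with $\E a=s/L$. The event $s>t$ is the event $a>s/L+\vartheta\kappa$. By Hoeffding's inequality, it has probability at most $\ee^{-2\vartheta^2\kappa^2m}\le\ee^{-\kappa^2m/2}$.

Consider an algorithm making at most $Q$ queries. Fix its random choices and answer each query with $\phi(s)$. The queries and the output of this run do not depend on the hidden data. With probability at least $1-(Q+1)\ee^{-\kappa^2m/2}$, all of them satisfy $s\le t$. In that case the run on $g$ is identical, and the value of its output is bounded by \eqref{eq:tangent}. In any case this value is at most $1$. Averaging \eqref{eq:ab} over the hidden data gives
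\[
\alpha(1-\kappa)^2-\beta\lambda\le\phi(\bar\beta)-\lambda\beta+(Q+1)\ee^{-\kappa^2m/2}.
\]
Therefore $Q+1\ge\big(\alpha(1-\kappa)^2-\phi(\bar\beta)\big)\ee^{\kappa^2m/2}$, and $m\ge n/L$.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:hard} answer the question raised in the introduction.

\begin{corollary}\label{cor:char}
Let $\alpha,\beta\ge0$ and $r\in\{2,3,\ldots\}\cup\{\infty\}$. The guarantee \eqref{eq:ab} is attainable on instances of order $r$ with polynomially many queries if and only if $\alpha\le\alpha_r(\min\{\beta,1\})$.
\end{corollary}

\begin{proof}
Only necessity for $r=\infty$ remains. It follows from Theorem~\ref{thm:hard}, because every instance has order $\infty$ and $\alpha_r\to\alpha_\infty$ pointwise.
\end{proof}

For $r=\infty$, the number of labels is part of the input. If $k\geq2$ is fixed and costs depend on the label, our results place the optimal curve between $\alpha_\infty$ and $\alpha_k$. We do not determine it in that case.

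\section{Orthant submodular maximization and the entropy rate $H(P^{(\bS)})$}\label{sec:app}

In \cite[Theorem 2.10]{LC}, an orthant submodular function is made monotone by adding a modular function, within a prescribed partition. The same idea now applies with free labels.

\begin{corollary}\label{cor:orthant}
Let $f$ be orthant submodular with $f(\emptyset)\ge0$, and let $c\in\mathbb R_+^E$ satisfy $\Delta_{e,j}f\ge-c_{e,j}$. Run Algorithm~\ref{alg:outer} with $g=f+c$ and $r=\infty$. With probability at least $1-\delta$, its output satisfies
\[
f(\bS)\ge\frac{f(\bO)^2}{2\,(f(\bO)+c(\bO))}\qquad\text{for every feasible }\bO\text{ with }f(\bO)>0 .
\]
\end{corollary}

\begin{proof}
The function $g$ is monotone and orthant submodular. Theorem~\ref{thm:main} gives $f(\bS)\ge\beta f(\bO)-\beta^2g(\bO)/2$. Take $\beta=f(\bO)/g(\bO)\in(0,1]$.
\end{proof}

Now let $P$ be a transition matrix on a finite space $\mathcal X^{(1)}\times\cdots\times\mathcal X^{(d)}$ with stationary distribution $\pi$, and let $(W,W')$ be two consecutive states of the stationary chain. Suppose that each coordinate $e\in U=\llbracket d\rrbracket$ can be observed through at most one of $k$ maps $\varphi_{e,1},\ldots,\varphi_{e,k}$ on $\mathcal X^{(e)}$. For an assignment $\bS$, put $Y_\bS=(\varphi_{e,j}(W^e))_{(e,j)\in\bS}$, and define $Y'_\bS$ from $W'$ in the same way. The conditional law of $Y'_\bS$ given $Y_\bS$ is a transition matrix $P^{(\bS)}$, whose entropy rate is
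\[
H(P^{(\bS)})=H(Y_\bS,Y'_\bS)-H(Y_\bS).
\]
For identity maps, $P^{(\bS)}$ is the keep-$S$-in matrix of \cite{LC} with $S=\supp(\bS)$. The function $g(\bS)=H(Y_\bS,Y'_\bS)$ is monotone and orthant submodular, because conditional entropy is non-negative and decreases under further conditioning. If $\pi$ is a product measure, then $H(Y_\bS)$ is modular, with $c_{e,j}=H(\varphi_{e,j}(W^e))$. Corollary~\ref{cor:orthant} therefore gives the following.

\begin{corollary}
Suppose that $\pi$ is a product measure, and run Algorithm~\ref{alg:outer} with these $g$ and $c$ and with $r=\infty$. With probability at least $1-\delta$,
\[
H(P^{(\bS)})\ge\frac{H(P^{(\bO)})^2}{2\,H(Y_\bO,Y'_\bO)}\qquad\text{for every feasible }\bO\text{ with }H(P^{(\bO)})>0 .
\]
\end{corollary}

The algorithm evaluates only observation schemes with at most one map per coordinate. If joint entropies of several maps at one coordinate are also available, then $g$ extends to a submodular function on $E$, and the set function methods of \cite{SVW,Fel} apply as well.

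We assume a product measure because $S\mapsto H(P^{(S)})$ need not be submodular otherwise, contrary to the statement recalled in \cite[Theorem 2.3]{LC}. Let $\pi$ be uniform on the states $(a,b,b)\in\{0,1\}^3$. Let $P$ send $(a,b,b)$ to $(b,a,a)$ and fix all other states. Then $H(P^{(\{1\})})=\ln2$, while the entropy rates for $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$ vanish, which violates submodularity. By continuity, the violation persists for an ergodic chain of full support: mix $\pi$ slightly with the uniform distribution, and mix $P$ slightly with the matrix whose rows equal the new $\pi$.

\end{document}
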